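# Tight Convergence Rates for DISH under Arbitrary Local Update Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** DISH is a primal-dual method for consensus optimization in which each agent rescales its primal and dual steps by positive definite matrices that it may change at every iteration. Niu and Wei proved that it converges linearly, with a complexity quadratic in the condition number $\kappa$ of the objectives. We determine the worst-case complexity of optimally tuned DISH up to absolute constants, in terms of $\kappa$, the network condition number $\chi$, and the eigenvalue spreads of the update matrices. For fixed spreads that are not both one, the complexity has order $\kappa\chi$. It falls to $\kappa+\sqrt\kappa\,\chi$ as the spreads tend to one, and we describe the whole transition. The upper bound holds on every network under the original assumptions. The lower bound holds on every vertex-transitive network, already for quadratic objectives.

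## I. Introduction

In decentralized optimization, $n\ge2$ agents on a connected undirected graph $\mathcal G=\{\mathcal N,\mathcal E\}$ exchange messages with their neighbors in order to solve
$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n f_i(x),\tag{1}$$
where only agent $i$ knows $f_i$. The agents often differ in computing power. The DISH framework of Niu and Wei [1] accommodates this by letting each agent choose its own primal and dual update matrices in each round. Gradient-type and Newton-type steps are two examples. The main theorem of [1] gives linear convergence for all choices whose eigenvalues stay in prescribed intervals.

We ask what this freedom costs. Let $\kappa$ be the condition number of the objectives, $\sigma$ the spectral gap of the network, and $\chi\le2/\sigma$ its condition number. Let $\kappa_P$ and $\kappa_Q$ be the ratios of the endpoints of the primal and dual intervals, and put $K=\kappa_P\kappa_Q$. With the best penalty and stepsizes, the worst-case number of iterations per digit of accuracy turns out to have order
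$$\Phi=\kappa_P\Big[\kappa+\chi\big(\sqrt\kappa+\kappa_Q+\kappa\min\{\Theta,\kappa_Q\}\big)\Big],\qquad \Theta=\frac{(\sqrt K-1)^2}{4\sqrt K}.\tag{2}$$

The table compares this with the best bound obtainable from [1]. The rate printed there lacks a square on the spectral gap (see Section V), so we list both versions.

| Update matrices | [1], as printed | [1], square restored | This paper |
|---|---|---|---|
| Arbitrary, any spreads | $K\kappa^2/\sigma$ | $K\kappa^2/\sigma^2$ | $\Phi\lesssim K\kappa\chi$, and $\Phi$ is tight |
| Arbitrary, fixed $K>1$ | $\kappa^2/\sigma$ | $\kappa^2/\sigma^2$ | $\kappa\chi$, tight |
| Gradient or Newton type | $\kappa^2/\sigma$ | $\kappa^2/\sigma^2$ | $\kappa/\sigma^{1/3}+\sqrt\kappa/\sigma$ |

**Related Works.** The closest works are [1] and its sequel [2], which carries the two-timescale analysis of DISH over to general minimax problems. FedHybrid [3] treats server-client networks. HIPPO [4] lets agents choose gradient or Newton primal steps, but its dual step is a fixed scalar. Zhang, Liu, So, and Ling [5] allow arbitrary bounded primal matrices in gradient tracking, with no dual matrices. They need strong convexity only of the sum, and their complexity is quadratic in each of the condition number, $\kappa_P$, and the inverse spectral gap. Variable dual metrics appear in [6], [7], where they follow specific update rules. We know of no earlier lower bound for DISH with varying matrices.

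The case $K=1$ is the primal-dual gradient method [10], which includes gradient tracking [8], [9]. Exact worst-case rates for gradient tracking are studied in [11], and we claim no novelty for this case. Accelerated methods need only order $\sqrt{\kappa\chi}$ rounds [12], [13], but those results do not allow agents to choose their update matrices.

We borrow our first merit function from [1], and the idea of measuring a gradient tracking error from [8], [9]. Our frequency-domain argument combines the classical Popov inequality with a Zames–Falb multiplier [14]. Such multipliers were used for linear rates and relative gradient errors in [15], and noncausal versions with exponential weights appear in [16]. Representing planar operators by complex gains is also a known device; see [17].

**Contributions.**

- We enlarge the stepsize region of [1] and find the rate throughout the new region, up to absolute constants, on every network (Theorem 1).
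- We prove that (2) is the optimal complexity, with matching bounds in all four parameters (Theorem 2).
- We obtain a further improvement when agents switch only between gradient-type and Newton-type steps (Corollary 1).

**Notations.** We write $\|y\|_M^2=\langle y,My\rangle$, and $M^\dagger$ is the pseudoinverse. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The imaginary unit is $\mathrm i$.

## II. Preliminaries

**Equivalent Reformulation.** We keep the standing assumptions of [1].

**Assumption 1.** The matrix $Z\in\mathbb R^{n\times n}$ is symmetric and stochastic with positive diagonal. For $i\ne j$, we have $z_{ij}>0$ exactly when $\{i,j\}\in\mathcal E$.

**Assumption 2.** Each $f_i$ is twice differentiable with $sI\preceq\nabla^2f_i\preceq\ell I$, where $0<s\le\ell$.

Let $W=(I_n-Z)\otimes I_d$ and $f(x)=\sum_if_i(x_i)$ for $x\in\mathbb R^{nd}$. Problem (1) amounts to minimizing $f$ subject to $Wx=0$. Denote the solution by $x^{\rm OPT}$ and the optimal value by $f^*$.

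Let $\sigma$ be the smallest positive eigenvalue of $W$, written $1-\gamma$ in [1]. Let $\Pi$ be the orthogonal projection onto the range of $W$. We set
$$\nu=\|W\|\le2,\qquad \chi=\nu/\sigma,\qquad\kappa=\ell/s.$$

**Augmented Lagrangian and Dual Problem.** For a penalty $\mu\ge0$, define
$$L(x,\lambda)=f(x)+\langle\lambda,Wx\rangle+\tfrac\mu2\|x\|_W^2,\qquad g(\lambda)=\min_xL(x,\lambda),$$
and let $x^*(\lambda)$ be the minimizer. Fix $\lambda^*$ with $\nabla f(x^{\rm OPT})+W\lambda^*=0$. Then $\max g=g(\lambda^*)=f^*$.

The function $L(\cdot,\lambda)$ is $s$-strongly convex and $\ell_L$-smooth, where $\ell_L=\ell+\mu\nu$. In particular,
$$\tfrac s2\|x-x^*(\lambda)\|^2\le L(x,\lambda)-g(\lambda)\le\tfrac1{2s}\|\nabla_xL(x,\lambda)\|^2.\tag{3}$$

## III. Algorithm

### A. DISH with Arbitrary Update Matrices

We absorb the personalized stepsizes of [1] into the update matrices. With $r^k=\nabla_xL(x^k,\lambda^k)$ and $u^k=Wx^k$, DISH reads
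$$x^{k+1}=x^k-P^kr^k,\qquad\lambda^{k+1}=\lambda^k+Q^ku^k.\tag{4}$$
Here $P^k$ and $Q^k$ are block diagonal, and agent $i$ chooses the symmetric blocks $P_i^k,Q_i^k$. Each iteration takes one communication round. The gradient-type and Newton-type choices are
$$P_i^k\in\{a_iI,\ a_i(H_i^k)^{-1}\},\qquad Q_i^k\in\{b_iI,\ b_iH_i^k\},\qquad H_i^k=\nabla^2f_i(x_i^k)+\mu I.\tag{5}$$

As in [1], the analysis uses only the bounds
$$\underline\alpha I\preceq P_i^k\preceq\overline\alpha I,\qquad\underline\beta I\preceq Q_i^k\preceq\overline\beta I,\tag{6}$$
with $\underline\alpha,\underline\beta>0$. We call a run of (4) *admissible* if it obeys (6). The spreads are $\kappa_P=\overline\alpha/\underline\alpha$ and $\kappa_Q=\overline\beta/\underline\beta$.

The worst-case convergence factor is
$$R=\sup\ \limsup_{k\to\infty}\|x^k-x^{\rm OPT}\|^{1/k},$$
where the supremum is over dimensions, objectives satisfying Assumption 2, and admissible runs. For given $Z,s,\ell,\kappa_P,\kappa_Q$, the optimal complexity is
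$$T=\inf\big\{(1-R)^{-1}:\ \mu\ge0,\ \underline\alpha>0,\ \underline\beta>0,\ R<1\big\}.$$

### B. Relation to the Existing Guarantee

The main theorem of [1] assumes
$$\overline\alpha\le\frac1{2(s/16+\ell+2\mu)},\qquad\overline\beta\le\min\Big\{\frac s{64},\frac{\underline\alpha s^2}{60}\Big\}.\tag{7}$$
It states that a merit function contracts by the factor $1-\min\{\sigma\underline\beta/[9(\ell+4\mu)],\,s\underline\alpha/2\}$. This guarantee worsens as $\mu$ grows. We will show that a large penalty in fact permits much larger dual steps.

## IV. Theoretical Convergence

**Properties of Primal and Dual Functions.** The first lemma gives the curvature of the dual function.

**Lemma 1.** *We have $\nabla g(\lambda)=Wx^*(\lambda)$. The function $g$ is $\ell_g$-smooth and satisfies $\|\nabla g(\lambda)\|^2\ge2p_g(f^*-g(\lambda))$, where*
$$\ell_g=\frac{\nu^2}{s+\mu\nu},\qquad p_g=\frac{\sigma^2}{\ell+\mu\sigma}.$$

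The second shows that the penalty makes $Wx$ a better estimate of the dual gradient.

**Lemma 2.** *For all $x$ and $\lambda$,*
$$\Gamma\,\|Wx-\nabla g(\lambda)\|^2\le\|\nabla_xL(x,\lambda)\|^2,\qquad\Gamma=\frac{s^2}{\nu^2}+\frac{2s\mu}\nu+\frac{\mu^2}\kappa.$$

**Merit Functions.** Write $L^k=L(x^k,\lambda^k)$, $\Delta_\lambda^k=f^*-g(\lambda^k)$, and $\Delta_x^k=L^k-g(\lambda^k)$. The merit function of [1] is
$$\Delta^k=9\Delta_\lambda^k+\Delta_x^k=L^k-f^*+10\Delta_\lambda^k.$$
For $\mu>0$ we also use
$$V^k=L^k-f^*+4E^k,\qquad E^k=\tfrac\mu2\|y^k\|_{W^\dagger}^2,\qquad y^k=-\tfrac1\mu\Pi\big(\nabla f(x^k)+W\lambda^k\big).$$

**Linear Convergence of DISH.** Define
$$\rho=\min\Big\{\frac{s\underline\alpha}2,\ \frac{\sigma^2\underline\beta}{\ell+\mu\sigma}\Big\},\qquad\Lambda=\Big(1+\frac\ell{\mu\sigma}\Big)^{1/2}.$$

**Theorem 1 (Linear Convergence).** *There is an absolute constant $c_0\in(0,1/2]$ such that, under Assumptions 1 and 2, every admissible run satisfies the following.*

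*(a) If $\overline\alpha\ell_L\le1/2$ and $\overline\beta\le\underline\alpha\Gamma/12$, then*
$$\Delta^{k+1}\le(1-\rho)\Delta^k,\qquad\|x^k-x^{\rm OPT}\|^2\le4\Delta^k/s.$$

*(b) If $\overline\alpha\ell_L\le1/2$ and $25\overline\alpha\ell^2/\sigma^2\le\underline\beta\le\overline\beta\le\underline\alpha\mu^2/12$, then*
$$V^{k+1}\le(1-\rho/2)V^k,\qquad\|x^k-x^{\rm OPT}\|^2\le2V^k/s.$$

*(c) If $\overline\alpha\ell_L\le c_0$, $\underline\beta=\underline\alpha\mu^2/4$, and $(K-1)^2\Lambda^2\le c_0$, then*
$$\|x^k-x^{\rm OPT}\|\lesssim\frac\Lambda\rho(1-c_0\rho)^k\Big(\|x^0-x^{\rm OPT}\|+\frac{\|\lambda^0-\lambda^*\|}\mu\Big).$$

*In all three cases, $1-R\asymp\rho$.*

Since $\Gamma\ge s^2/4$, part (a) covers every stepsize allowed by (7). It also allows $\mu=\ell/\sigma$, $\overline\alpha=1/(2\ell_L)$, and $\overline\beta=\underline\alpha\Gamma/12$. For this choice $\ell_L\le2\ell\chi$ and $\Gamma\ge s\ell/\sigma^2$, so
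$$\Delta^{k+1}\le\Big(1-\frac1{96K\kappa\chi}\Big)\Delta^k.\tag{8}$$

*Proof outline.* The full proof is in Appendices II and III.

*Step 1: Bounding the Lagrangian.* Parts (a) and (b) share one estimate.

**Proposition 1.** *Under the conditions of (a) or (b),*
$$L^{k+1}-L^k\le-\tfrac23\|r^k\|_{P^k}^2+\tfrac{13}{12}\|u^k\|_{Q^k}^2.$$

*Step 2: Offsetting the dual ascent.* The positive term can be cancelled in two ways.

**Proposition 2.** *Under the conditions of (a),*
$$\Delta_\lambda^{k+1}-\Delta_\lambda^k\le\tfrac1{24}\|r^k\|_{P^k}^2-\tfrac12\|\nabla g(\lambda^k)\|_{Q^k}^2-\tfrac{23}{48}\|u^k\|_{Q^k}^2.$$

**Proposition 3.** *Under the conditions of (b),*
$$E^{k+1}-E^k\le\tfrac1{12}\|r^k\|_{P^k}^2-\tfrac14\|y^k\|_{Q^k}^2-\tfrac{11}{24}\|u^k\|_{Q^k}^2.$$

Linear combinations of these inequalities give (a) and (b).

*Step 3: Small spreads.* For (c), we regard $P^k-\underline\alpha I$ and $Q^k-\underline\beta I$ as relative errors of size $K-1$. We show that the unperturbed method amplifies errors by a factor $O(\Lambda)$ in an exponentially weighted norm. The main tool is cocoercivity of $\nabla f$, applied with the frequency weight $|z-1|$. A small-gain argument then completes the proof.

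**Optimal Complexity.** Together, the three parts of Theorem 1 give the best possible tuning. Call $Z$ *vertex-transitive* if any node can be mapped to any other by a permutation preserving $Z$. Rings, tori, hypercubes, and complete graphs with uniform weights are examples.

**Theorem 2 (Tight Complexity).** *Let $\kappa,\kappa_P,\kappa_Q\ge1$, and let $\Phi$ be given by (2). Then $T\lesssim\Phi$ for every $Z$ satisfying Assumption 1. If $Z$ is vertex-transitive, then $T\asymp\Phi$.*

Every $\chi\ge1$ occurs for a vertex-transitive network. On four nodes, a small weight $a$ on the cycle and a small weight $b\ge a$ on the diagonals give $\chi=(a+b)/(2a)$.

Formula (2) simplifies in three ranges:
$$\Phi\asymp\begin{cases}\kappa+\sqrt\kappa\,\chi+(K-1)^2\kappa\chi,&K\le2,\\ K\kappa\chi,&K\ge2,\ \kappa_Q\le\kappa_P,\\ K\chi\big(1+\kappa\sqrt{\kappa_P/\kappa_Q}\big),&K\ge2,\ \kappa_Q\ge\kappa_P.\end{cases}$$
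Thus the agents' freedom costs only a constant factor exactly when $K-1\lesssim\kappa^{-1/4}+\chi^{-1/2}$.

For the choices (5), the spreads themselves shrink as the penalty grows. This gives a further gain.

**Corollary 1.** *After multiplying all $f_i$ by a suitable common constant, one can choose $\mu$ and common stepsizes $a,b$ such that DISH with arbitrary switching in (5) satisfies Theorem 1(c) with*
$$1/\rho\lesssim\kappa/\sigma^{1/3}+\sqrt\kappa/\sigma.$$

The rescaling leaves the minimizer unchanged and puts $I$ and $H_i^k$ on the same scale.

## V. Worst-Case Instances

The lower bound in Theorem 2 rests on two families of quadratic instances.

**Constant Update Matrices.** The first family is available on every network.

**Proposition 4.** *If $R<1$, then $\overline\alpha\ell_L\le4$, $\ \overline\beta\nu^2\le s+\mu\nu$, and $1-R\le2\rho$.*

This also shows that the rate printed in the arXiv version of [1] needs a correction. Take $s=\ell=1$, $\mu=0$, and $K=1$, with stepsizes satisfying (7). The printed rate would give $1-R\ge\sigma\underline\beta/18$, whereas Proposition 4 gives $1-R\le2\sigma^2\underline\beta$. These conflict when $\sigma<1/36$. The cause is that the Polyak–Łojasiewicz constant of $g$ is given there with $\sigma$ in place of $\sigma^2$. Linear convergence under (7) remains true by Theorem 1(a).

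**Rotating Update Matrices.** In the second family, the agents rotate their matrices in step with an oscillation of the iterates. This causes divergence unless the dual steps are small.

**Proposition 5.** *Let $Z$ be vertex-transitive and let $R<1$. Let $w$ be a positive eigenvalue of $W$, and put $J_0=w^2\overline\beta/\underline\alpha$.*

*(a) If $K\ge4$, then $J_0\le12(s+\mu w)^2$.*

*(b) If $s\le\mu w\le\ell\Theta/48$, then $J_0\lesssim s\mu w\,(1+1/\Theta)(1+\mu w/\ell)$.*

Taking $w=\nu$ shows that the condition $\overline\beta\lesssim\underline\alpha\Gamma$ of Theorem 1(a) is necessary on these networks whenever $K\ge4$ and $\mu\nu\le\ell\Theta/48$.

## VI. Final Remarks and Future Work

We have found the worst-case complexity of DISH under the eigenvalue bounds (6), up to absolute constants. No theorem that uses only these bounds can improve on (2) for general networks.

Two questions remain. First, Proposition 5 uses general positive definite matrices, so we do not know whether the term $\kappa/\sigma^{1/3}$ in Corollary 1 is necessary. Second, our results measure robustness to the agents' choices. They do not explain the speedup from Newton-type steps observed in [1], which would require using the relation between the update matrices and the Hessians.

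## Appendix I. Proof of Lemmas

### A. Proof of Lemma 1

Write $x=x^*(\lambda)+e$. Then
$$\tfrac12\|e\|^2_{sI+\mu W}\le L(x,\lambda)-g(\lambda)\le\tfrac12\|e\|^2_{\ell I+\mu W}.$$
Adding $\langle Wh,x\rangle$ and minimizing over $e$ gives
$$-\tfrac12\|Wh\|^2_{(sI+\mu W)^{-1}}\le g(\lambda+h)-g(\lambda)-\langle Wx^*(\lambda),h\rangle\le-\tfrac12\|Wh\|^2_{(\ell I+\mu W)^{-1}}.$$
For $c>0$, the function $w^2/(c+\mu w)$ increases on $w\ge0$. Hence the left side is at least $-\ell_g\|h\|^2/2$, and the right side is at most $-p_g\|\Pi h\|^2/2$. This proves the gradient formula and smoothness. Since $\nabla g(\lambda)$ lies in the range of $W$, maximizing the upper bound over $h$ gives $f^*-g(\lambda)\le\|\nabla g(\lambda)\|^2/(2p_g)$. ∎

### B. Proof of Lemma 2

Let $e=x-x^*(\lambda)$, and let $F$ be the average of $\nabla^2f$ on the segment from $x^*(\lambda)$ to $x$. Then $r=\nabla_xL(x,\lambda)=(F+\mu W)e$ and $sI\preceq F\preceq\ell I$. Therefore
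$$\|r\|^2\ge s\|r\|_{F^{-1}}^2=s\big(\|e\|_F^2+2\mu\|e\|_W^2+\mu^2\|We\|_{F^{-1}}^2\big)\ge\Gamma\|We\|^2.$$
Finally, $We=Wx-\nabla g(\lambda)$. ∎

### C. Two Auxiliary Lemmas

Fix $\epsilon\in(0,1)$. Let $\mathcal H$ be the space of vector sequences $(a^k)_{k\in\mathbb Z}$ with $\sum_k(1-\epsilon)^{-2k}\|a^k\|^2<\infty$. On the circle $|z|=1-\epsilon$, put $\hat a(z)=\sum_ka^kz^{-k}$, and let $\oint$ denote the average over this circle. Parseval's identity reads
$$\oint\operatorname{Re}\langle\hat a,\hat b\rangle=\sum_k(1-\epsilon)^{-2k}\langle a^k,b^k\rangle.$$

**Lemma 3.** *If $a,b\in\mathcal H$ satisfy $\langle a^k-a^j,b^k-b^j\rangle\ge0$ for all $j,k$, then $\oint|z-1|\operatorname{Re}\langle\hat a,\hat b\rangle\ge0$.*

*Proof.* The continuous functions $m$ with $\oint m\operatorname{Re}\langle\hat a,\hat b\rangle\ge0$ form a convex cone that is closed under uniform limits. Write $z=\exp(-\eta+\mathrm i\omega)$. Apply Parseval's identity to $a^{k+t}-a^k$ and $b^{k+t}-b^k$. It shows that for every integer $t$ the cone contains
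$$|z^t-1|^2=2\exp(-\eta t)(\cosh\eta t-\cos\omega t).$$
By the binomial theorem, the cone then contains
$$\cosh^j\eta-\cos^j\omega=2^{-j}\sum_{l=0}^j\binom jl\big[\cosh((j-2l)\eta)-\cos((j-2l)\omega)\big].$$
So it contains $1-y^j$ for all $j\ge1$, where $y=\cos\omega/\cosh\eta$. The binomial series gives $\sqrt{1-y}=\sum_{j\ge1}c_j(1-y^j)$ uniformly, with $c_j>0$ and $\sum_jc_j=1$. Since $|z-1|$ is a positive constant times $\sqrt{1-y}$, it lies in the cone. ∎

**Lemma 4.** *Let $m\le M$, and let $x,y$ be real or complex vectors with $\langle x,y\rangle$ real and*
$$\big\|y-\tfrac{M+m}2x\big\|\le\tfrac{M-m}2\|x\|.$$
*Then $Sx=y$ for some self-adjoint $S$, over the same field, with $mI\preceq S\preceq MI$.*

*Proof.* Put $c=(M+m)/2$ and $y'=y-cx$. If $y'=0$, take $S=cI$. Otherwise, $x/\|x\|$ and $y'/\|y'\|$ are unit vectors with real inner product. Hence a self-adjoint isometry $U$, either the identity or a Householder reflection, maps the first to the second. Take $S=cI+(\|y'\|/\|x\|)U$. ∎

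## Appendix II. Proof of Propositions

In the first three proofs we omit the index $k$.

### A. Proof of Proposition 1

Since $\Gamma\le(\mu+s/\nu)^2$, both sets of conditions imply
$$\overline\beta\nu^2\le\underline\alpha(s+\mu\nu)^2/12.\tag{9}$$
In particular, $\nu(\overline\alpha\overline\beta)^{1/2}\le1/\sqrt{48}<1/6$.

By smoothness and $\overline\alpha\ell_L\le1/2$, the primal step changes $L$ by at most $-\frac34\|r\|_P^2$. The dual step then changes $L$ by
$$\langle Qu,u-WPr\rangle\le\|u\|_Q^2+\tfrac16\|u\|_Q\|r\|_P\le\tfrac{13}{12}\|u\|_Q^2+\tfrac1{12}\|r\|_P^2.$$
Adding the two bounds proves the claim. ∎

### B. Proof of Proposition 2

By (9), $\ell_g\overline\beta\le1/24$. Smoothness of $g$ gives
$$\Delta_\lambda^{k+1}-\Delta_\lambda^k\le-\langle\nabla g,Qu\rangle+\tfrac1{48}\|u\|_Q^2=\tfrac12\|u-\nabla g\|_Q^2-\tfrac12\|\nabla g\|_Q^2-\tfrac{23}{48}\|u\|_Q^2.$$
By Lemma 2, $\|u-\nabla g\|_Q^2\le\overline\beta\|r\|^2/\Gamma\le\|r\|_P^2/12$. ∎

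### C. Proof of Proposition 3

Let $\phi=\nabla f(x^{k+1})-\nabla f(x^k)$. The conditions of (b) give
$$\|\phi\|^2\le\ell^2\overline\alpha\|r\|_P^2\le\tfrac1{25}\sigma^2\underline\beta\|r\|_P^2,\qquad\sigma\underline\beta/\mu\le\nu\overline\beta/\mu\le\tfrac1{24}.$$
Since $y^{k+1}-y^k=-(\Pi\phi+WQu)/\mu$, we have
$$E^{k+1}-E^k=-\langle y,Qu\rangle-\langle W^\dagger y,\phi\rangle+\tfrac1{2\mu}\|\phi+WQu\|_{W^\dagger}^2.$$
We bound the three terms in turn. Because $u-y=\Pi r/\mu$,
$$-\langle y,Qu\rangle=\tfrac12\big(\|u-y\|_Q^2-\|y\|_Q^2-\|u\|_Q^2\big)\le\tfrac1{24}\|r\|_P^2-\tfrac12\|y\|_Q^2-\tfrac12\|u\|_Q^2.$$
The second term is at most
$$\tfrac15\|y\|_Q\|r\|_P\le\tfrac14\|y\|_Q^2+\tfrac1{25}\|r\|_P^2.$$
The third is at most
$$\frac{\|\phi\|^2}{\mu\sigma}+\frac{\nu\overline\beta}\mu\|u\|_Q^2\le\tfrac1{600}\|r\|_P^2+\tfrac1{24}\|u\|_Q^2.$$
The claim follows since $\frac1{24}+\frac1{25}+\frac1{600}=\frac1{12}$. ∎

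### D. Proof of Proposition 4

Take $f_i(x)=h\|x\|^2/2$ with $h\in\{s,\ell\}$, and constant matrices $P^k=\alpha I$, $Q^k=\beta I$. On an eigenspace of $W$ with eigenvalue $w>0$, the iteration has eigenvalues $1-\theta_1$ and $1-\theta_2$, where
$$\theta_1+\theta_2=\alpha(h+\mu w),\qquad\theta_1\theta_2=\alpha\beta w^2.$$
The corresponding eigenvectors have nonzero primal part. Complex eigenvectors give real runs with $d=2$. Hence $|1-\theta_j|\le R<1$.

The sum of the eigenvalues is at least $-2$. With $(\alpha,h,w)=(\overline\alpha,\ell,\nu)$, this is the first claim. Their product is at most $1$. With $(\beta,h,w)=(\overline\beta,s,\nu)$, this is the second claim.

With $(\beta,h,w)=(\underline\beta,\ell,\sigma)$, we have $1/\theta_1+1/\theta_2=1/(\underline\beta p_g)$. So some $|\theta_j|\le2\underline\beta p_g$, and $1-R\le2\underline\beta p_g$. Finally, a run in the null space of $W$ with $(\alpha,h)=(\underline\alpha,s)$ gives $1-R\le s\underline\alpha$. ∎

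### E. Proof of Proposition 5

*Step 1: Complex stepsizes.* Choose $\kappa_1\in[1,\kappa_P]$, $\kappa_2\in[1,\kappa_Q]$, and $0\le t_j\le(\kappa_j-1)/(2\sqrt{\kappa_j})$. Define complex numbers $p,q$ by
$$\frac1p=\frac{2(1+\mathrm it_1)}{(1+\kappa_1)\underline\alpha},\qquad q=\frac{2\overline\beta(1-\mathrm it_2)}{1+\kappa_2},$$
and set
$$J=w^2\operatorname{Re}(1/p)\operatorname{Re}q=\frac{4J_0}{(1+\kappa_1)(1+\kappa_2)}.$$

The point $\frac{2mM}{m+M}(1+\mathrm it)$ lies in the closed disc with diameter $[m,M]$ whenever $|t|\le(M-m)/(2\sqrt{mM})$. Inversion maps this disc to the disc with diameter $[1/M,1/m]$. Thus $p$ and $q$ lie in the discs with diameters $[\underline\alpha,\kappa_1\underline\alpha]$ and $[\overline\beta/\kappa_2,\overline\beta]$, respectively.

Identify $\mathbb R^d$ with $\mathbb C^{d/2}$. By the real case of Lemma 4, at each iteration every agent has matrices obeying (6) with $P_i^kr_i^k=pr_i^k$ and $Q_i^ku_i^k=qu_i^k$. So (4) with the complex stepsizes $p,q$ is an admissible run.

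*Step 2: A divergence criterion.* For $b\ge\sqrt J$, put $\tau=\mu w/b-t_2$ and $h=J(t_1-\tau)/b$. We claim that $R>1$ if
$$(1-J/b^2)\,J(1+\tau^2)\le(h-s)(\ell-h).\tag{10}$$

By vertex transitivity, the rows of the orthogonal projector onto the $w$-eigenspace of $I_n-Z$ have equal length. Normalizing them gives unit vectors $v_i$ with $\sum_j(I_n-Z)_{ij}v_j=wv_i$. Put
$$\theta=J/b^2,\qquad\omega=w^2\operatorname{Re}(q)/b,\qquad\xi_i=(\sqrt{1-\theta},\sqrt\theta v_i),\qquad\xi_i'=(0,\sqrt\theta v_i).$$
Consider the sequences in $\mathbb C^{1+n}$
$$x_i^k=(1+\mathrm i\omega)^k\xi_i,\qquad\lambda_i^k=(1+\mathrm i\omega)^k\frac{qw}{\mathrm i\omega}\xi_i'.$$
They satisfy the dual update. For $f_i(x)=\frac12\langle x,F_ix\rangle$ with $F_i$ Hermitian, they satisfy the primal update provided that $F_i\xi_i=\eta_i$, where
$$\eta_i=A\xi_i+B\xi_i',\qquad A=-\frac{\mathrm i\omega}p=\frac Jb(t_1-\mathrm i),\qquad B=\frac{\mathrm iqw^2}\omega-\mu w=b(\mathrm i-\tau).$$

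Now $\|\xi_i\|=1$, and $\langle\xi_i,\eta_i\rangle=A+\theta B=h$ is real. Also $\|\eta_i-h\xi_i\|^2=\theta(1-\theta)|B|^2$, which is the left side of (10). Hence (10) is equivalent to
$$\big\|\eta_i-\tfrac{\ell+s}2\xi_i\big\|\le\tfrac{\ell-s}2.$$
The complex case of Lemma 4 supplies the required $F_i$ with $sI\preceq F_i\preceq\ell I$. Since $x^{\rm OPT}=0$ and $|1+\mathrm i\omega|>1$, the claim follows.

*Step 3: Part (a).* We must have
$$\sqrt J\,(t_1+t_2)<s+\mu w.\tag{11}$$
Otherwise, decrease $t_1,t_2$ until equality holds, and take $b=\sqrt J$. Then $h=s$ and (10) holds, contradicting $R<1$.

If $K\ge4$, we may choose $\{\kappa_1,\kappa_2\}=\{1,2\}$ with the largest allowed $t_j$. Then $J(t_1+t_2)^2=J_0/12$, which proves (a).

*Step 4: Part (b).* Let $\Theta'=\min\{\Theta,1+48\mu w/\ell\}$, so that $\Theta'\ge48\mu w/\ell$. Note that $\Theta=\sinh^2(\frac14\log K)$. We can therefore choose $\kappa_1,\kappa_2$ such that $S=\frac14\log(\kappa_1\kappa_2)$ satisfies $\sinh^2S=\Theta'$. Then
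$$4\Theta'\le\sqrt{\kappa_1\kappa_2}\le4\Theta'+2,\qquad\frac{J_0}{\kappa_1\kappa_2}\le J\le\frac{4J_0}{\kappa_1\kappa_2}.\tag{12}$$

Put $D=\frac14\log(\kappa_1/\kappa_2)$, so $|D|\le S$. Take the largest allowed values $t_1=\sinh(S+D)$ and $t_2=\sinh(S-D)$, and let $\tau=\sinh D/\cosh S\in(-1,1)$. Expanding gives
$$(t_1-\tau)(t_2+\tau)=\sinh^2S\,(\cosh^2D-\sinh^2D\tanh^2S)=\Theta'(1+\tau^2).$$
Both factors on the left are positive, since their sum and product are. Set $b=\mu w/(t_2+\tau)$, which agrees with the definition of $\tau$ in Step 2. With $X=\sqrt J(t_2+\tau)$ and $Y=\sqrt J(t_1-\tau)$, we obtain
$$h=\frac{XY}{\mu w}=\frac{J\Theta'(1+\tau^2)}{\mu w},\qquad X+Y<s+\mu w\le2\mu w,$$
where the strict inequality is (11).

Suppose that $h\ge2s$. We check the conditions of Step 2.

1. If $X>\mu w$, then $Y<s$ and so $h<2s$. Thus $X\le\mu w$, which means $b\ge\sqrt J$.
2. We have $h\le\ell/2$. When $\mu w\le\ell/2$, this follows from $h\le(X+Y)^2/(4\mu w)\le\mu w$. When $\mu w>\ell/2$, we have $\Theta\ge24$, so $K\ge4$ and (a) gives $J_0\le48(\mu w)^2$. Then (12) yields $h\le J_0/(2\Theta'\mu w)\le24\mu w/\Theta'\le\ell/2$.
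3. It follows that $(h-s)(\ell-h)\ge h\ell/4\ge J(1+\tau^2)$.

So (10) holds, contradicting $R<1$. Therefore $h<2s$, and (12) gives
$$J_0\le2s\mu w\,\frac{(4\Theta'+2)^2}{\Theta'}\lesssim s\mu w\Big(1+\frac{\mu w}\ell+\frac1\Theta\Big).$$
This proves (b). ∎

## Appendix III. Proof of Theorem 1

### A. Part (a)

Add ten times Proposition 2 to Proposition 1, and drop the nonpositive term in $u^k$. By (3) and Lemma 1,
$$\Delta^{k+1}-\Delta^k\le-\tfrac14\|r^k\|_{P^k}^2-5\|\nabla g(\lambda^k)\|_{Q^k}^2\le-\tfrac{s\underline\alpha}2\Delta_x^k-10\underline\beta p_g\Delta_\lambda^k\le-\rho\Delta^k.$$
Applying (3) at both $x^k$ and $x^{\rm OPT}$ gives $\|x^k-x^{\rm OPT}\|^2\le4(\Delta_x^k+\Delta_\lambda^k)/s\le4\Delta^k/s$.

### B. Part (b)

Add four times Proposition 3 to Proposition 1 to get
$$V^{k+1}-V^k\le-\tfrac13\underline\alpha\|r^k\|^2-\underline\beta\|y^k\|^2.$$
Since $g(\lambda^k)\le f^*$, (3) gives $V^k\le\|r^k\|^2/(2s)+2\mu\|y^k\|^2/\sigma$. Also $\min\{2s\underline\alpha/3,\,\underline\beta\sigma/(2\mu)\}\ge\rho/2$. Hence $V^{k+1}\le(1-\rho/2)V^k$.

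For the error bound, omit $k$ and write $\bar x=x-\Pi x$. We have
$$f(\bar x)\le f(x)-\langle\nabla f(x),\Pi x\rangle+\tfrac\ell2\|\Pi x\|^2,$$
$$\langle\nabla f(x)+W\lambda,\Pi x\rangle=-\mu\langle y,x\rangle\ge-2E-\tfrac\mu4\|x\|_W^2.$$
Together these give
$$V\ge f(\bar x)-f^*+(\mu\sigma/4-\ell/2)\|\Pi x\|^2.$$
The stepsize conditions force $\mu\sigma\ge\sqrt{300}\,\ell$. Since $x^{\rm OPT}$ minimizes $f$ on the null space of $W$, we have $f(\bar x)-f^*\ge\frac s2\|\bar x-x^{\rm OPT}\|^2$. Thus $V\ge\frac s2\|x-x^{\rm OPT}\|^2$.

### C. Part (c)

The implicit constants in this subsection do not depend on $c_0$, which we choose small enough along the way.

*Step 1: Normal form.* Put
$$\alpha=\underline\alpha,\quad G=\tfrac{\alpha\mu}2W,\quad w_0=\tfrac{\alpha\mu\sigma}2,\quad s'=\alpha s,\quad\ell'=\alpha\ell,\quad\epsilon=c_0\rho.$$
Then $\rho=\min\{s'/2,\,w_0^2/(\ell'+2w_0)\}$, and so
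$$\epsilon\le w_0/2,\qquad\max\{\epsilon/s',\ \ell'+2\|G\|,\ \epsilon\ell'/w_0^2\}\le c_0.\tag{13}$$

The function $\varphi(e)=\alpha[f(x^{\rm OPT}+e)-f^*-\langle\nabla f(x^{\rm OPT}),e\rangle]$ is $s'$-strongly convex and $\ell'$-smooth, with minimum $\varphi(0)=0$. Let
$$e^k=x^k-x^{\rm OPT},\qquad\psi^k=\nabla\varphi(e^k),\qquad v^k=\alpha W(\lambda^k-\lambda^*).$$
Since $\alpha\underline\beta=(\alpha\mu/2)^2$, the updates (4) become
$$e^{k+1}-e^k=-\psi^k-2Ge^k-v^k-d_1^k,\qquad v^{k+1}-v^k=G(Ge^k+d_2^k),\tag{14}$$
where $d_1^k=(P^k-\alpha I)r^k$ and $d_2^k=(Q^k/\underline\beta-I)Ge^k$. For $k\ge0$,
$$\|d_1^k\|\le(K-1)\|e^{k+1}-e^k\|,\qquad\|d_2^k\|\le(K-1)\|Ge^k\|.\tag{15}$$

Extend all sequences by zero to $k<0$, except for $d_1^{-1}=-e^0$ and $d_2^{-1}=2(\lambda^0-\lambda^*)/\mu$. Then (14) holds for all $k\in\mathbb Z$. Write $d=(d_1,d_2)$.

Assume for now that $e\in\mathcal H$; Step 5 removes this assumption. Then $\psi,d,v\in\mathcal H$ as well. With $\zeta=z-1$, transforming (14) gives
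$$-\hat\psi=\zeta\hat e+2G\hat e+\zeta^{-1}G^2\hat e+\hat d_1+\zeta^{-1}G\hat d_2.\tag{16}$$
On the circle $|z|=1-\epsilon$, we have $\epsilon\le|\zeta|\le2$ and $-\operatorname{Re}\zeta\le\epsilon+|\zeta|^2/2$. Define
$$\mathcal S^2=\oint\big(\|\zeta\hat e\|^2+\|G\hat e\|^2\big),\qquad\mathcal D^2=\oint\|\hat d\|^2.$$

*Step 2: Pointwise estimates.* A positive eigenvalue $w$ of $G$ satisfies
$$|\zeta+w|=|z-(1-w)|\ge w-\epsilon\ge w/2.$$
Hence $|\zeta|\le3|\zeta+w|$, which also holds for $w=0$. In an orthonormal eigenbasis of $G$, each coordinate of (16) reads
$$(\zeta+w)^2\hat e=-\zeta\hat\psi-\zeta\hat d_1-w\hat d_2.$$
Thus each coordinate satisfies $|\zeta\hat e|\lesssim|\hat\psi|+|\hat d|$. If $w>0$, it also satisfies $|w\hat e|\lesssim|\zeta||\hat\psi|/w+|\hat d|$. Squaring and summing gives
$$\|\zeta\hat e\|^2\lesssim\|\hat\psi\|^2+\|\hat d\|^2,\qquad\|G\hat e\|^2\lesssim|\zeta|^2\|\hat\psi\|^2/w_0^2+\|\hat d\|^2.\tag{17}$$
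Alternatively, multiply the bound on $|w\hat e|$ by $|w\hat e|$ and apply Young's inequality to the term in $\hat d$. Summing over $w\ge w_0$ gives
$$\|G\hat e\|^2\lesssim w_0^{-1/2}|\zeta|\,\|\hat\psi\|\,\|\hat e\|_G+\|\hat d\|^2.\tag{18}$$

*Step 3: Weighted energy.* For each of the two weights $m=\epsilon$ and $m=|\zeta|$, let
$$M_m=\oint m\operatorname{Re}\langle\hat\psi,\hat e\rangle,\qquad N_m=\oint m\|\hat e\|_G^2.$$
Strong convexity and cocoercivity imply
$$M_m\ge s'\oint m\|\hat e\|^2,\qquad\ell'M_m\ge\oint m\|\hat\psi\|^2.\tag{19}$$
For $m=\epsilon$, this follows term by term from Parseval's identity. For $m=|\zeta|$, apply Lemma 3 to the pairs $(\psi-s'e,\,e)$ and $(\psi,\,\ell'e-\psi)$.

Take the real inner product of (16) with $\hat e$ to obtain
$$\operatorname{Re}\langle\hat\psi,\hat e\rangle+2\|\hat e\|_G^2\le\epsilon\|\hat e\|^2+\frac{\|\zeta\hat e\|^2}2+\frac{\epsilon\|G\hat e\|^2}{|\zeta|^2}+\frac{\|G\hat e\|^2}2+\frac{\|\hat d_1\|\|\zeta\hat e\|+\|\hat d_2\|\|G\hat e\|}{|\zeta|}.$$
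Multiply by $m$ and average. Use (17), (19), and the bounds $m\le|\zeta|\le2$ and $m\epsilon\le|\zeta|^2$. For an absolute constant $C$, this gives
$$M_m+2N_m\le C\Big(\frac\epsilon{s'}+\ell'+\frac{\epsilon\ell'}{w_0^2}\Big)M_m+N_m+C\mathcal D^2+\mathcal S\mathcal D.$$
By (13), the first term on the right can be absorbed when $c_0$ is small. Hence, for both weights,
$$M_m+N_m\lesssim\mathcal D^2+\mathcal S\mathcal D.\tag{20}$$

*Step 4: Small gain.* By (18), the Cauchy–Schwarz inequality, (19), and (20),
$$\oint\|G\hat e\|^2\lesssim\big(\ell'M_{|\zeta|}N_{|\zeta|}/w_0\big)^{1/2}+\mathcal D^2\lesssim\Lambda(\mathcal D^2+\mathcal S\mathcal D).\tag{21}$$

Next, smoothness gives
$$-\langle\psi^k,e^{k+1}-e^k\rangle\le\varphi(e^k)-\varphi(e^{k+1})+\tfrac{\ell'}2\|e^{k+1}-e^k\|^2.$$
Sum over $k\in\mathbb Z$ with weights $(1-\epsilon)^{-2k}$, and use $0\le\varphi(e^k)\le\langle\psi^k,e^k\rangle$. This yields
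$$-\oint\operatorname{Re}\langle\hat\psi,\zeta\hat e\rangle\le2M_\epsilon+\tfrac{\ell'}2\oint\|\zeta\hat e\|^2.$$
The real inner product of (16) with $\zeta\hat e$ gives
$$\|\zeta\hat e\|^2\le-\operatorname{Re}\langle\hat\psi,\zeta\hat e\rangle+2\|G\hat e\|\|\zeta\hat e\|+\|G\hat e\|^2+\|\hat d_1\|\|\zeta\hat e\|+\|\hat d_2\|\|G\hat e\|.$$
Averaging and applying Young's inequality, we get
$$\oint\|\zeta\hat e\|^2\lesssim M_\epsilon+\oint\|G\hat e\|^2+\mathcal D^2.$$
With (20) and (21), this shows $\mathcal S^2\lesssim\Lambda(\mathcal D^2+\mathcal S\mathcal D)$. Since $\Lambda\ge1$, we conclude that $\mathcal S\lesssim\Lambda\mathcal D$.

By (15), $\mathcal D\le(K-1)\mathcal S+\|d^{-1}\|$. Also $(K-1)\Lambda\le\sqrt{c_0}$. For small $c_0$, it follows that $\mathcal S\lesssim\Lambda\|d^{-1}\|$. Since $|\zeta|\ge\epsilon$,
$$(1-\epsilon)^{-k}\|e^k\|\le\mathcal S/\epsilon\lesssim\Lambda\|d^{-1}\|/\epsilon.\tag{22}$$
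Once $c_0$ is fixed, this is the bound in (c).

*Step 5: Removing the assumption $e\in\mathcal H$.* First consider a *nominal* run, meaning that $P^k=\alpha I$ and $Q^k=\underline\beta I$ for all $k$. Then $d^k=0$ for $k\ge0$. Fix $N$, and modify (14) by setting $\psi^k=s'e^k$ for $k\ge N$.

The modified tail is linear. On the null space of $G$, where $v^k$ has no component, its factor is $1-s'$. For a positive eigenvalue $w$ of $G$, its eigenvalues are $1-\theta$, where
$$\theta^2-(2w+s')\theta+w^2=0.$$
These roots are real and lie in $[w^2/(2w+s'),\,2w+s']\subset[\rho,1]$. Since $\rho>\epsilon$, the modified sequence is in $\mathcal H$.

For $m=\epsilon$, the inequalities (19) still hold term by term for the modified sequence, and hence so does (20). With $X^2=\oint\|\hat e\|^2$, we obtain $\epsilon s'X^2\lesssim\mathcal D^2+X\mathcal D$. Here $\mathcal D\le\|d^{-1}\|$, so $X$ is bounded independently of $N$. Letting $N\to\infty$ shows that every nominal run has $e\in\mathcal H$.

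Now take any admissible run and any $k$. Follow the run up to time $k$, and continue nominally afterwards. The resulting run is admissible, has $e\in\mathcal H$, and has the same $e^k$. Thus (22) holds for the original run.

### D. Sharpness of the Rate

Each of (a), (b), and (c) gives $1-R\gtrsim\rho$. Proposition 4 gives $1-R\le2\rho$. ∎

## Appendix IV. Proof of Theorem 2

*Upper bound.* Suppose first that $(K-1)^2\le c_0/2$. Then $K\le2$, $\Theta\le\kappa_Q$, and $\Theta\asymp(K-1)^2$. Choose
$$\mu\sigma=\max\Big\{\frac\ell\chi,\ \sqrt{s\ell},\ \frac{2(K-1)^2\ell}{c_0}\Big\},\qquad\overline\alpha=\frac{c_0}{\ell_L},\qquad\underline\beta=\frac{\underline\alpha\mu^2}4.$$
Theorem 1(c) applies, and $\ell_L\le2\mu\nu$. Therefore
$$T\lesssim\frac{\mu\nu}s+\chi\Big(1+\frac\ell{\mu\sigma}\Big)\lesssim\kappa+\chi\sqrt\kappa+\chi\kappa\Theta\le\Phi.$$

Suppose next that $(K-1)^2>c_0/2$, so that $\Theta\asymp\sqrt K$. By (8), $T\lesssim\kappa_P\chi\kappa\kappa_Q$. Alternatively, choose
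$$\mu=\sqrt{300K}\,\ell/\sigma,\qquad\overline\alpha=1/(2\ell_L),\qquad\overline\beta=\underline\alpha\mu^2/12.$$
Then $\underline\beta=25\overline\alpha\ell^2/\sigma^2$, so Theorem 1(b) applies and gives $T\lesssim\kappa_P\chi(\kappa\sqrt K+\kappa_Q)$. The smaller of these two bounds is $O(\Phi)$.

*Lower bound.* Fix any tuning with $R<1$, and write $\delta=1-R$. Proposition 4 gives $\underline\alpha\le4/(\kappa_P\ell_L)$. We also have
$$\overline\beta\nu^2\lesssim(s+\mu\nu)/\kappa_P.$$
For $K<4$ this follows from Proposition 4, and for $K\ge4$ from Proposition 5(a) with $w=\nu$. Substituting both bounds into $\delta\le2\rho$ gives
$$\delta\lesssim\frac s{\kappa_P(\ell+\mu\nu)},\qquad\delta\lesssim\frac{s+\mu\nu}{K\chi^2(\ell+\mu\sigma)}.\tag{23}$$
The first inequality implies $1/\delta\gtrsim\kappa_P\kappa$. The second implies $1/\delta\gtrsim K\chi$. Their product implies $1/\delta\gtrsim\kappa_P\chi\sqrt\kappa$.

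It remains to show that $1/\delta\gtrsim\kappa_P\chi\kappa\min\{\Theta,\kappa_Q\}$. There are three cases.

1. If $\mu\sigma\ge\ell\Theta/48$, the first inequality in (23) gives $1/\delta\gtrsim\kappa_P\chi\kappa\Theta$.
2. If $\mu\sigma\le s$, then $s+\mu\nu\le2s\chi$. The second inequality in (23) gives $1/\delta\gtrsim K\chi\kappa$.
3. Otherwise, Proposition 5(b) applies with $w=\sigma$. Since $\underline\alpha\mu\sigma\le4/(\kappa_P\chi)$,
$$\delta\le\frac{2\sigma^2\overline\beta}{\kappa_Q(\ell+\mu\sigma)}\lesssim\frac{\underline\alpha\mu\sigma}{\kappa\kappa_Q}\Big(1+\frac1\Theta\Big)\lesssim\frac1{\kappa_P\chi\kappa}\Big(\frac1{\kappa_Q}+\frac1\Theta\Big).$$

Thus $1/\delta\gtrsim\Phi$ for every tuning with $R<1$. ∎

## Appendix V. Proof of Corollary 1

Let $m=C\sigma^{-1/3}+1/(\sigma\sqrt\kappa)$, where $C$ is a large absolute constant. In particular, $m\ge1$. Scale the objectives so that $\ell=1/(1+m)$, and set $\mu=m\ell$. Then $\ell+\mu=1$ and $\mu I\preceq H_i^k\preceq I$.

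Take $a=c_0\mu/\ell_L$ and $b=a\mu/4$. Every choice in (5) obeys (6) with
$$[\underline\alpha,\overline\alpha]=[a,a/\mu],\qquad[\underline\beta,\overline\beta]=[b\mu,b].$$
Hence $\overline\alpha\ell_L=c_0$ and $\underline\beta=\underline\alpha\mu^2/4$. Moreover, $K-1=(1+1/m)^2-1\le3/m$. Since $\sigma\le2$, for large $C$ we have
$$(K-1)^2\Lambda^2\le\frac9{m^2}+\frac9{m^3\sigma}\le c_0.$$
So Theorem 1(c) applies. Using $\mu\ge1/2$ and $\ell_L\le3\mu$, we conclude that
$$\frac1\rho\lesssim\kappa m+\frac1{m\sigma^2}+\frac1\sigma\lesssim\frac\kappa{\sigma^{1/3}}+\frac{\sqrt\kappa}\sigma.\qquad∎$$
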